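# Learning in MDPs with Side Information and Unknown Correspondences

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Ornik et al. call two states of a Markov decision process similar if some permutation of their successors makes their transition probabilities close under every action. Their learning algorithm needs that permutation as an input. This paper asks what the similarity is worth when the permutation is only known to exist. Suppose that the states form $h$ clusters of similar states, and that each state has at most $k$ successors. We give a polynomial-time algorithm that learns the transition distributions to 1-norm error $\varepsilon$ from $\tilde O((h|A|+|S|)k/\varepsilon^2)$ samples, in whatever order the states are visited. The bound is optimal up to logarithmic factors, and learning without side information takes order $|S||A|k/\varepsilon^2$ samples. Withholding the permutations thus costs about as much as learning a single action at each state. Similar states may differ by order $\varepsilon/(k\log k)$ in every probability, and no reference model or separation assumption is needed. We also show that the product $|S||A|$ returns if the differences may reach $24\varepsilon/k$, if the permutation may depend on the action, or if similarity is measured in the 1-norm.**

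## I. Introduction

This paper studies an agent that knows which states of its environment behave alike, but does not know how the outcomes at one state correspond to those at another.

Consider a rover with a large library of maneuvers, crossing tiles that orbital images assign to the same terrain type. The tiles respond to maneuvers in nearly the same way, up to a relabeling of the exits. That relabeling may depend on local features which the images do not resolve. The rover could try every maneuver on every tile. It would be much better to run a short calibration on each tile and infer the rest.

In the setting of a finite Markov decision process (MDP), Ornik et al. [12] define the distance between two states through the existence of a permutation of successors, common to all actions. They describe their side information as bounds on this distance. Their weighted sampling algorithm, however, also uses the permutation itself. Relocatable action models [8] similarly take the correspondence between outcomes as given.

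Unknown permutations appear in [1], [10], [14]. There, each transition distribution has its own permutation, which must be estimated from samples of that distribution. The regret improvement proved in [1] assumes that the permutations are known. Bounds that scale with $|S|+|A|$ are available for low-rank MDPs [13], but they use a simulator, grow cubically with the rank, and depend on regularity properties of the matrices involved. To our knowledge, the cost of an unknown permutation that is shared by all actions has not been determined.

There are three obstacles. First, the permutation cannot in general be recovered, because different successors may have almost the same probabilities. Second, many actions may be needed to tell the successors apart, and learning all of them at every state is too expensive. Third, the agent cannot choose where it is, so it may not be able to learn one state completely and use it as a reference.

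We propose to learn each action at whichever state gets there first, while maintaining a calibration plan common to the cluster. The plan grows only when an ambiguity would matter, and by an amount proportional to the number of ambiguous pairs that it resolves. These pairs form a sparse graph, which keeps the plan short. Sparsity follows from the counting argument for parallel greedy graphs of Bodwin, Haeupler, Hershkowitz, and Tan [2]. A related connection between girth and the selection of coordinates, for known points without sampling noise, appears in [16].

Section II gives the setting and the algorithm. Section III bounds the estimation error. Section IV proves the main result, Theorem 9, and derives a guarantee for control. Section V gives lower bounds. The longer proofs are in the Appendix.

*Notation:* We write $[k]=\{1,\dots,k\}$. Logarithms are natural. The symbol $\tilde O$ hides factors polynomial in $\log(k|S||A|/\delta)$.

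## II. Calibrated Sampling

Let $(S,A,P)$ be an MDP with unknown $P$. Every state comes with a list, in arbitrary order, of $k\ge2$ states that includes all its successors. One may always take $k=|S|$. Let $P_s(a,j)$ be the probability that action $a$ leads from $s$ to the $j$-th state on its list.

*Definition 1 ([12]):* States $s$ and $\bar s$ are *$d$-distant* if there is a permutation $\Pi$ of $[k]$ such that
$$|P_s(a,j)-P_{\bar s}(a,\Pi(j))|\le d\quad\text{for all }a\in A,\ j\in[k].\tag{1}$$

In [12], $\Pi$ permutes all of $S$. Such a permutation yields one as above. Indeed, the listed successors that it pairs with unlisted states have probability at most $d$ under every action, so they can be paired with each other instead.

The side information is a partition of $S$ into $h$ clusters, together with the promise that any two states in a cluster are $d$-distant. The permutations are not given, and they need not be consistent with each other.

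We count samples in the manner of [7], [9]. All states start as *unknown*. At each time step a state is visited, according to an arbitrary rule that may depend on the past. If the state is unknown, the learner chooses an action and observes the successor. This is one *sample*. The learner may declare a state $s$ *known*, and must then output an estimate $\tilde P_s(a,\cdot)$ for every action $a$. The protocol covers any trajectory of the MDP, with any controller acting at known states.

*Definition 2:* Let $\varepsilon,\delta\in(0,1)$. A learner has *sample bound* $T$ if the following holds for every MDP consistent with the side information and every visiting rule. With probability at least $1-\delta$, the learner collects at most $T$ samples, and all its outputs satisfy
$$\|\tilde P_s(a,\cdot)-P_s(a,\cdot)\|_1\le\varepsilon.\tag{2}$$

Two examples suggest how calibration should be priced. If an action has probabilities $(1\pm8\varepsilon)/k$, locating its larger entries at a new state takes order $k/\varepsilon^2$ samples. Suppose instead that each of $k/2$ actions has probabilities $(1\pm8\varepsilon)/2$ on its own pair of successors. Then all these actions must be tried, but each needs only $\tilde O(1/\varepsilon^2)$ samples. In both cases, the cost is about $1/\varepsilon^2$ for each pair of successors to be told apart.

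Accordingly, fix an integer $\ell\ge1$ and define
$$\Lambda=\log\frac{2k^2|S||A|}{\delta},\qquad r(n)=\sqrt{\Lambda/n},$$
$$m=\left\lceil\frac{10^4\ell^2k\Lambda}{\varepsilon^2}\right\rceil,\qquad K=\left\lceil\frac{3\cdot10^4\ell^2(1+\log k)\Lambda}{\varepsilon^2}\right\rceil,\tag{3}$$
$$n_q=\min\{m,qK\},\qquad q=1,\dots,k-1.$$
Let $\hat P^n_s(a,j)$ be the frequency of outcome $j$ among the first $n$ samples of $(s,a)$. We work with the transformed probabilities
$$u_s(a,j)=\sqrt{P_s(a,j)+1/k},\qquad \hat u^n_s(a,j)=\sqrt{\hat P^n_s(a,j)+1/k}.$$

A *plan* is a function $c:A\to\{0,n_1,\dots,n_{k-1}\}$. A state is *calibrated* if it has at least $c(b)$ samples of every action $b$. We compare successors of calibrated states using the pseudometric
$$\Delta_c\big((s,i),(\bar s,j)\big)=\max_{b:\,c(b)>0}\frac{|\hat u_s^{c(b)}(b,i)-\hat u_{\bar s}^{c(b)}(b,j)|}{r(c(b))},$$
where an empty maximum is $0$.

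*Definition 3:* Let $s$ be calibrated and have $m$ samples of $a$. A *$q$-witness* for $(s,a)$ is a set of $q$ disjoint pairs $\{i,j\}\subseteq[k]$, each satisfying
$$\Delta_c\big((s,i),(s,j)\big)\le6\quad\text{and}\quad|\hat u^m_s(a,i)-\hat u^m_s(a,j)|>20\ell\,r(n_q).\tag{4}$$

A witness consists of successors that look alike under the current plan, although action $a$ treats them differently. The following algorithm is run separately in each cluster.

*Algorithm 4 (Calibrated sampling)*

```
1  Set c := 0. All actions are open. No state has an assignment.
2  whenever an unknown state s of the cluster is visited
3    if s is not calibrated
4      Perform an action b with fewer than c(b) samples at s.
5    else
6      If s has no assignment, assign to it an open action
       that is currently assigned to the fewest states.
7      Perform the action a assigned to s.
8      if (s,a) now has m samples
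9        While (s,a) has a q-witness with n_q > c(a),
         set c(a) := n_q.
10       Close a, cancel all assignments of a,
         and store s_a := s and c_a := c.
11     end if
12   end if
13   If no action is open, declare all calibrated states known.
```

When a state $\bar s$ is declared known, the learner finds, for each action $a$, a permutation $\sigma$ of $[k]$ such that
$$\Delta_{c_a}\big((\bar s,j),(s_a,\sigma(j))\big)\le3\quad\text{for all }j.\tag{5}$$
If there is none, it uses the identity. It outputs
$$\tilde P_{\bar s}(a,j)=\hat P^m_{s_a}(a,\sigma(j)).\tag{6}$$

*Remark 5:* By line 13, some action is open whenever line 6 is reached. State $s$ remains calibrated during line 9, because $c(a)\le m$. That line makes at most $k-1$ updates each time it is run. Finding a witness and solving (5) are maximum matching problems, so the algorithm runs in polynomial time.

## III. Bounding the Error in Transferred Estimates

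Throughout Sections III and IV we impose the following condition.

*Assumption 6:* $kd\le\varepsilon/(100\ell)$.

The derivative of $\sqrt{x+1/k}$ is at most $\sqrt k/2$ for $x\ge0$. Hence, a permutation satisfying (1) also satisfies
$$|u_s(a,j)-u_{\bar s}(a,\Pi(j))|\le\frac{d\sqrt k}{2}\le\frac{\varepsilon}{200\ell\sqrt k}\le r(m).\tag{7}$$

We may assume that an independent sequence of outcomes is drawn in advance for every state-action pair. The relative entropy between Bernoulli distributions with means $x$ and $y$ is at least $(\sqrt x-\sqrt y)^2$. The relative entropy form of the Chernoff bound [5, Theorem 1] therefore gives
$$\Pr\left[\left|\sqrt{\hat P^n_s(a,j)}-\sqrt{P_s(a,j)}\right|>r(n)\right]\le2e^{-\Lambda}.$$
The map $x\mapsto\sqrt{x^2+1/k}$ is 1-Lipschitz. By a union bound, with probability at least $1-\delta$,
$$|\hat u^n_s(a,j)-u_s(a,j)|\le r(n)\tag{8}$$
for all $s,a,j$ and all $n\in\{n_1,\dots,n_{k-1},m\}$. Call this event $G$.

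*Proposition 7:* On $G$, every estimate (6) satisfies (2).

*Proof:* Fix $\bar s$ and $a$, and write $s=s_a$ and $c=c_a$.

We first note that $(s,a)$ has no witness under $c$. For $n_q>c(a)$, this is the stopping condition of line 9. For $n_q\le c(a)$, the first inequality in (4) and (8) give
$$|\hat u^m_s(a,i)-\hat u^m_s(a,j)|\le8r(c(a))+2r(m)\le10r(n_q),$$
so the second inequality in (4) fails.

Let $\Pi$ be a permutation from $\bar s$ to $s$ as in Definition 1. By (7) and (8), $\Pi$ satisfies (5). The learner thus finds some $\sigma$ satisfying (5), and the triangle inequality gives
$$\Delta_c\big((s,\sigma(j)),(s,\Pi(j))\big)\le6\quad\text{for all }j.$$

Let $g_1\ge\dots\ge g_k$ be the gaps $|\hat u^m_s(a,\sigma(j))-\hat u^m_s(a,\Pi(j))|$ in sorted order. We claim that
$$g_i\le20\ell\,r(n_{\lceil i/3\rceil})\quad\text{for all }i.\tag{9}$$
Suppose that (9) fails for some $i$, and take the $i$ pairs $\{\sigma(j),\Pi(j)\}$ with the largest gaps. Each has two distinct elements. Since $\sigma$ and $\Pi$ are permutations, each pair meets at most two others. A greedy choice gives $\lceil i/3\rceil$ disjoint pairs. They form a witness, which is a contradiction.

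Using (9), (3), and $1/n_q\le1/m+1/(qK)$, we obtain
$$\sum_{i=1}^kg_i^2\le400\ell^2\Lambda\left(\frac km+\frac{3(1+\log k)}{K}\right)\le\frac{2\varepsilon^2}{25}.$$
Put $x_j=\hat u^m_s(a,\sigma(j))$ and $y_j=u_{\bar s}(a,j)$. By (7) and (8), $|\hat u^m_s(a,\Pi(j))-y_j|\le2r(m)$. Hence,
$$\|x-y\|_2\le\frac{\sqrt2\,\varepsilon}{5}+2\sqrt k\,r(m)\le\frac{\sqrt2\,\varepsilon}{5}+\frac{\varepsilon}{50}<\frac\varepsilon3.$$
Finally, $\|x\|_2=\|y\|_2=\sqrt2$, so the Cauchy–Schwarz inequality yields
$$\|\tilde P_{\bar s}(a,\cdot)-P_{\bar s}(a,\cdot)\|_1=\sum_j|x_j^2-y_j^2|\le2\sqrt2\,\|x-y\|_2<\varepsilon.\qquad\blacksquare$$

Each estimate is transferred only once, directly from the state where it was learned. Errors therefore do not accumulate, even though different actions are learned at different states.

## IV. Sample Collection Bounds

The central fact is that the length of the plan depends on $|A|$ only through the logarithm $\Lambda$.

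*Proposition 8:* On $G$, the plan of every cluster satisfies, at all times,
$$\sum_{b\in A}c(b)\le\tfrac12K\ell\,k^{1+1/\ell}.\tag{10}$$

The proof is in the Appendix. We can now state the main result.

*Theorem 9:* Under Assumption 6, Algorithm 4 has sample bound
$$T=m\big(h|A|+|S|(1+\log|A|)\big)+\tfrac12|S|K\ell\,k^{1+1/\ell}.\tag{11}$$
In particular, if $kd\le\varepsilon/(100\lceil\log k\rceil)$, the choice $\ell=\lceil\log k\rceil$ gives
$$T=\tilde O\left(\frac{(h|A|+|S|)\,k}{\varepsilon^2}\right).\tag{12}$$

*Proof:* We work on $G$, where Proposition 7 gives accuracy. Since the plan only grows, Proposition 8 bounds the number of samples taken in line 4 at any one state. This accounts for the last term of (11).

For line 7 we use a load-balancing argument familiar from the Write-All problem in parallel computing [6]. Fix a cluster $C$. List the actions in the order in which they close, with those that never close placed last. The $v$-th action from the end receives assignments only while at least $v$ actions are open. By line 6, it is assigned to at most $|C|/v$ states just before it receives a new assignment. None of its assignments is canceled while it is open, so it receives at most $1+|C|/v$ in total.

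Summing over $v$ gives at most $|A|+|C|(1+\log|A|)$ assignments. Each produces at most $m$ samples. Summing over clusters proves (11). Bound (12) follows because $k^{1/\ell}\le e$ for $\ell=\lceil\log k\rceil$. ∎

*Remark 10:* Suppose that the permutations are given and $kd\le\varepsilon/2$. Pooling the samples within each cluster, as in [12], then needs $\tilde O(h|A|k/\varepsilon^2)$ samples. The bias is at most $kd$, and Azuma's inequality over the $2^k$ sets of successors controls the noise. The additional term in (12) is the cost of directly learning one action at each state.

We next apply Theorem 9 to control, using the optimistic construction of [3]. Let the rewards be known and lie in $[0,1]$. The agent acts in episodes of $H$ steps, with arbitrary initial states.

Before each episode, the agent builds a model that uses the estimates (6) at known states. On reaching an unknown state, the model stops and pays $1$ for that step and for each remaining step. The agent follows an optimal policy of this model until it reaches an unknown state. There it takes the sample requested by Algorithm 4, and it then finishes the episode arbitrarily.

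*Corollary 11:* Let $\rho\in(0,1)$, and let Assumption 6 hold with $\varepsilon=\rho/(2H^2)$. With probability at least $1-2\delta$, the expected reward of an episode, conditioned on the past, is within $\rho$ of the optimum in all but
$$\frac{4H}{\rho}\left(T+\log\frac1\delta\right)$$
episodes. For $\ell=\lceil\log k\rceil$, this number is $\tilde O((h|A|+|S|)kH^5/\rho^3)$.

The proof is in the Appendix. The guarantee concerns the true MDP. We do not claim that its dependence on $k$, $H$, or $\rho$ is optimal.

## V. Lower Bounds

The next theorem shows that (12) is tight, and that the gain depends on the precise form of Definition 1. It holds even if the learner may choose which states are visited.

*Theorem 12:* Let $\varepsilon\le1/16$, $\delta\le1/8$, and $\kappa=\lfloor k/2\rfloor$. Any sample bound $T$ satisfies the following.

(i) Even if $d=0$,
$$T\ge\frac{\kappa\max\{h|A|,|S|\}}{384\,\varepsilon^2}.$$

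(ii) Suppose that $kd\ge24\varepsilon$, or that $d=0$ but $\Pi$ in (1) may depend on $a$. Then
$$T\ge\frac{\kappa|S||A|}{384\,\varepsilon^2}.$$
In the first case, this holds even if the permutations are given.

(iii) Let $p$ be prime, let $1\le D<p$ be an integer, and let $k=2p^2$ and $|A|=p^{D+1}$. Suppose that (1) is replaced by
$$\|P_s(a,\cdot)-P_{\bar s}(a,\Pi(\cdot))\|_1\le4D\varepsilon/p\quad\text{for all }a\in A.\tag{13}$$
Then $T\ge|S||A|/(12\varepsilon^2)$.

Part (ii) and Theorem 9 locate the change from a sum to a product up to a constant factor in $d$. For $kd\le\varepsilon/100$, the choice $\ell=1$ gives $\tilde O((h|A|k+|S|k^2)/\varepsilon^2)$ samples. For $kd\ge24\varepsilon$, the side information saves at most logarithmic factors in the worst case.

Part (iii) is specific to unknown permutations. With known permutations, the pooling in Remark 10 tolerates a 1-norm distance of $\varepsilon/2$. Without them, a 1-norm distance of order $\varepsilon/\sqrt k$ can already force the product $|S||A|$, even when $|A|$ is polynomial in $k$.

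## VI. Conclusions

Similarity in the sense of [12] remains useful when the permutations behind it are withheld. The optimal number of samples is then of order $(h|A|+|S|)k/\varepsilon^2$, up to logarithmic factors, and it is attainable under any order of visits. Our constants are large, so the result describes scaling in large state and action spaces and does not imply savings on small examples.

One range remains open. When $kd$ is a small constant multiple of $\varepsilon$, our cost per state grows as $k^{1+1/\ell}$ with constant $\ell$, while the lower bound grows as $k$. We do not know which is correct.

## Appendix

*Proof of Proposition 8:* Fix a state $o$ of the cluster. For every state of the cluster, fix a permutation to $o$ as in Definition 1. These permutations are used only in the analysis.

Number the updates in line 9 by $t=1,2,\dots$. Let update $t$ concern action $a_t$ and use a $q_t$-witness. Let $M_t$ be the image of that witness under the permutation to $o$. Thus, $M_t$ is a matching on $[k]$ with $q_t$ edges. The update increases $\sum_bc(b)$ by at most $Kq_t$. It therefore suffices to prove the following two claims.

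*Claim 1:* There are functions $f_t:[k]\to\mathbb R$ such that
$$|f_t(i)-f_t(j)|>2\ell-1\quad\text{for }\{i,j\}\in M_t,\tag{14a}$$
$$|f_t(i)-f_t(j)|\le1\quad\text{for }\{i,j\}\in M_{t'},\ t'>t.\tag{14b}$$

*Claim 2:* Matchings that satisfy (14) have $\sum_t|M_t|\le\frac12\ell k^{1+1/\ell}$.

*Proof of Claim 1:* Put $r_t=r(n_{q_t})$, so that $r_t\ge r(m)$, and define $f_t(i)=u_o(a_t,i)/(10r_t)$.

For $\{i,j\}\in M_t$, the second inequality in (4), together with (7) and (8), gives
$$|u_o(a_t,i)-u_o(a_t,j)|>20\ell r_t-4r(m)\ge(20\ell-4)r_t.$$
This implies (14a).

Now let $\{i,j\}\in M_{t'}$ with $t'>t$. The plan $c$ just before update $t'$ has $c(a_t)\ge n_{q_t}$. The first inequality in (4), together with (7) and (8), gives
$$|u_o(a_t,i)-u_o(a_t,j)|\le8r(c(a_t))+2r(m)\le10r_t.$$
This is (14b).

*Proof of Claim 2:* The argument is that of [2, Section 3], which we repeat to obtain explicit constants. Form a multigraph on $[k]$ from the matchings, and give the edges of $M_t$ the label $t$. Let $E$ be its number of edges. Call a walk *increasing* if it has exactly $\ell$ edges and their labels strictly increase.

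There is at most one increasing walk from any vertex to any other, or to itself. Otherwise, take two such walks and delete their common initial segment. The remaining walks leave the same vertex along different edges. These edges have different labels, since each $M_t$ is a matching. Let $t$ be the smaller label. The two walks together form a closed walk with at most $2\ell$ edges. Exactly one of these has label $t$, and all others have larger labels. By (14), the changes in $f_t$ around the closed walk cannot sum to zero, which is a contradiction. Hence, there are at most $k^2$ increasing walks.

Keep each edge independently with probability $\lambda=k^{-1/\ell}$, and let $E'$ be the number kept. The expected number of surviving increasing walks is at most $\lambda^\ell k^2=k$.

Now place a token on each vertex. For $t=1,2,\dots$, swap the tokens across each kept edge of $M_t$. The tokens make $2E'$ moves in total. A token that makes $w$ moves traces at least $w-\ell+1$ increasing walks. All these walks are distinct, because each edge is crossed only once in each direction. At least $2E'-k(\ell-1)$ increasing walks therefore survive. Taking expectations gives
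$$k\ge2\lambda E-k(\ell-1),$$
that is, $E\le\frac12\ell k^{1+1/\ell}$. ∎

*Proof of Corollary 11:* Fix an episode at whose start all estimates satisfy (2). Let $\tilde V^\pi$ be the value of a policy $\pi$ in the agent's model. Let $\bar V^\pi$ be its value in the same model with the true probabilities at known states.

The two models can be coupled so that their trajectories differ with probability at most $H\varepsilon/2$. Returns lie in $[0,H]$, so $|\tilde V^\pi-\bar V^\pi|\le H^2\varepsilon/2$ for every $\pi$. Moreover, $\max_\pi\bar V^\pi$ is at least the true optimum $V^*$.

Let $\gamma$ be the conditional probability that the agent reaches an unknown state during the episode. Its expected reward is then at least
$$V^*-H^2\varepsilon-H\gamma=V^*-\rho/2-H\gamma.$$
A loss greater than $\rho$ thus requires $\gamma>\rho/(2H)$.

Let $X_i$ indicate that episode $i$ produces a sample, and let $\gamma_i$ be its conditional mean. The conditional mean of $e^{-X_i}$ is at most $e^{-\gamma_i/2}$. Hence, $\exp(\sum_{i\le n}(\gamma_i/2-X_i))$ is a nonnegative supermartingale. By the maximal inequality, it stays at most $1/\delta$ with probability at least $1-\delta$. On $G$, all estimates satisfy (2) and $\sum_iX_i\le T$. On both events, $\sum_i\gamma_i\le2(T+\log(1/\delta))$. Dividing by $\rho/(2H)$ proves the result. ∎

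*Proof of Theorem 12:* Visit unknown states until all are known or $T$ samples have been taken, and fill in any missing estimates arbitrarily. This procedure always uses at most $T$ samples, and all its estimates satisfy (2) with probability at least $7/8$. We use the inequality
$$\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2,\qquad0\le\beta\le\tfrac12.$$

*Parts (i) and (ii).* We apply Assouad's method [15]. Let $\beta=8\varepsilon$. For $\theta\in\{\pm1\}^\kappa$, define a distribution on $[k]$ by
$$\mu_\theta(2i-1)=\frac{1+\beta\theta_i}{2\kappa},\qquad\mu_\theta(2i)=\frac{1-\beta\theta_i}{2\kappa}.$$
If $k$ is odd, the last outcome has probability zero. Any two of these distributions are permutations of each other. They also differ entrywise by at most $\beta/\kappa\le24\varepsilon/k$.

Divide $S\times A$ into $B$ blocks. Draw an independent uniform $\theta$ for each block, and give all pairs in that block the distribution $\mu_\theta$. We use three divisions:

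- With one block per state, $B=|S|$, and (1) holds with $d=0$.
- With one block per cluster and action, $B=h|A|$, and (1) again holds with $d=0$.
- With singleton blocks, $B=|S||A|$, and the MDP satisfies either hypothesis of (ii). For the first, take every $\Pi$ to be the identity.

It remains to prove that $T\ge\kappa B/(384\varepsilon^2)$. In each block, take one of the output estimates, and guess $\theta_i$ by comparing its entries $2i-1$ and $2i$. A wrong guess contributes at least $\beta/\kappa$ to the 1-norm error. Under (2), at most $1/8$ of the guesses are wrong. The expected fraction of wrong guesses is therefore at most $1/4$.

Consider two MDPs that differ in one sign of one block. By the chain rule, the relative entropy between the laws of the observations is at most $(3\beta^2/\kappa)\,\mathbb E[N]$, where $N$ counts the samples from that block. The average probability of guessing this sign incorrectly in the two MDPs is at least $(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the total variation distance between the laws.

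Now average over all signs and MDPs. The block counts sum to at most $T$, so Pinsker's and Jensen's inequalities give
$$\frac14\ge\frac12\left(1-\sqrt{\frac{3\beta^2T}{2\kappa B}}\right).$$
Thus, $T\ge\kappa B/(6\beta^2)=\kappa B/(384\varepsilon^2)$.

*Part (iii).* We hide one altered action among many nearly unrelated ones, as in [4], using the polynomial set system of [11]. Label the successors by $(x,y,z)\in\mathbb F_p^2\times\{\pm1\}$. Label the actions by the polynomials over $\mathbb F_p$ of degree at most $D$. With $\beta=2\varepsilon$, set
$$Q(a,(x,y,z))=\begin{cases}(1+\beta z)/(2p),&y=a(x),\\0,&\text{otherwise.}\end{cases}$$

In the base MDP, $P_s=Q$ at every state. For each pair $(s,a)$, define an alternative MDP by replacing $\beta$ with $-\beta$ in $P_s(a,\cdot)$ alone.

The alternative satisfies (13). To compare $s$ with any other state, use the permutation that reverses $z$ on the graph of $a$. It matches the distributions for action $a$ exactly. Any other polynomial agrees with $a$ in at most $D$ points, and each such point contributes $2\beta/p$ to the 1-norm distance.

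The two versions of $P_s(a,\cdot)$ are $4\varepsilon$ apart. Hence, the event that its estimate lies within $\varepsilon$ of $Q(a,\cdot)$ has probability at least $7/8$ in the base MDP and at most $1/8$ in the alternative. Let $N(s,a)$ count the samples of $(s,a)$. Pinsker's inequality and the chain rule give
$$1\le2\left(\tfrac34\right)^2\le3\beta^2\,\mathbb E[N(s,a)],$$
with the expectation taken in the base MDP. Summing over $(s,a)$ yields $T\ge|S||A|/(12\varepsilon^2)$. ∎
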